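\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\localpoly}{{\mathcal{M}}_L}
\newcommand{\near}{{\mathcal{N}}}
\newcommand{\expect}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Training Loss Bounds the Sherali-Adams Rank\\ in Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured predictors are commonly trained with linear programming (LP) relaxations, and on learned models these relaxations, or slight tightenings of them, tend to be exact. The training objective is known to bound the integrality gap, but a small gap does not imply tightness. We prove that the same objective bounds the number of Sherali-Adams rounds needed for tightness. For any model with factors of size at most $r$, any scores and any labels, an instance with relaxed hinge loss $H$ (under the Hamming loss) is solved exactly by $\lfloor rH\rfloor$ rounds, whatever the number $n$ of variables. This is optimal up to an additive $r$. Exact MAP inference is also fixed-parameter tractable in $H$, and both guarantees carry over to test data. Training with a stronger relaxation gives no such guarantee. A semidefinite hinge loss of $H$ can leave $\Omega(\sqrt{nH})$ Lasserre levels necessary, which we show is nearly the worst case, and an exact hinge loss of zero can leave $\Omega(n)$.
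\end{abstract}

\section{Introduction}
A structured predictor labels many interdependent variables by maximizing a learned score. This maximization, known as MAP inference, is NP-hard, and a standard remedy is to replace it by a \emph{linear programming (LP) relaxation} in both training and prediction. Experience with this remedy is much better than worst-case theory suggests. On learned models the basic relaxation often returns an integral solution \citep{Finley08,Martins09,Koo10}. When it does not, enforcing consistency on small clusters of variables often closes the gap \citep{Sontag08}.

\citet{Meshi16} proposed that learning itself is responsible, and showed that the relaxed training objective bounds the integrality gap. This does not yet give tightness. Multiplying all scores by a small constant makes the gap as small as we like and changes no optimal solution. What has been missing is a theorem that derives \emph{exactness} from the training loss when the model makes mistakes.

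This paper provides such a theorem. Tightening by clusters is formalized by the Sherali-Adams hierarchy, and we call the number of rounds after which it becomes tight the \emph{rank} of the instance. We show that
\[
\text{rank}\;\le\;(\text{largest factor size})\times(\text{relaxed hinge loss}).
\]
Nothing is assumed about the graph, the number of labels, the size or signs of the scores, or the data distribution. The standard training objective is therefore, up to a constant, a convex upper bound on the average rank. The proof also yields an exact inference algorithm whose running time is exponential only in the loss. Finally, we show that these conclusions depend on the training relaxation being local: they fail for the semidefinite and the exact hinge losses, and we determine how badly.

\section{Related Work}
Most conditions for tightness restrict the model. The Sherali-Adams hierarchy \citep{SA90} is tight at a level given by the treewidth \citep{WJ04}, and at a low level for certain families of scores \citep{TZ17,Weller16}. The basic relaxation is tight on Potts models that are stable under perturbations \citep{Lang18}. Without restrictions, a constant number of rounds does not even improve the worst-case gap of the basic relaxation \citep{GT17}. Standard training does not aim at any of these conditions.

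Our starting point is the line of work on learning with relaxed inference. \citet{Kulesza07} introduced algorithmic separability, under which the relaxation itself returns the ground truth, and \citet{Martins09} gave sufficient conditions for it. \citet{Meshi16} addressed non-separable data. They bounded the gap by the training objective and proved that tightness with a margin, once observed on the training set, generalizes. The journal version adds bounds on the distance between relaxed and integral solutions \citep{Meshi19}. These results do not bound the amount of tightening that a non-separable instance needs. \citet{Meshi16} also asked about the role of the task loss and about semidefinite relaxations, and we address both.

Our algorithm is related to LP-based branching in parameterized complexity \citep{IWY16}. That approach uses half-integrality and persistency. For binary pairwise models both properties hold \citep{HHS84}, and they give an easy algorithm in our setting: an optimal vertex has at most $2H$ fractional variables, and the others can be fixed. Both properties fail in general. With just three labels, the local polytope can encode arbitrary linear programs \citep{PW15}. The decomposition theorem of \citet{KMN11} also exploits solutions with few nonzero coordinates, but it concerns the Lasserre hierarchy and requires the constraints themselves to enforce sparsity.

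Finally, our analysis of semidefinite training builds on work on symmetric quadratic functions. We use the lower bound of \citet{Lee16}. Our upper bound applies to non-symmetric functions, and borrows the idea of shifted Chebyshev polynomials from \citet{KPW21} and that of locating all the ones of a sparse vector at square-root cost from the quantum algorithms of \citet{Lee16}.

\section{Background}
An output $z=(z_1,\ldots,z_n)$ gives each variable one of at most $K$ labels, where $K\ge2$. Its score is $f(z)=\sum_c\theta_c(z_c)$. Each factor $c$ is a set of at most $r$ variables, where $r\ge 2$, and all singletons count as factors. The local polytope is
\[
\localpoly=\Big\{\mu\ge0:\ \sum_{z_{c\setminus i}}\mu_c(z_c)=\mu_i(z_i)\ \ \forall c,\ i\in c,\ z_i;\quad \sum_{z_i}\mu_i(z_i)=1\ \ \forall i\Big\}.
\]
We write $\mu^z\in\localpoly$ for the indicator vector of $z$, so that $f(z)=\theta^\top\mu^z$, and $I^*=\max_z f(z)$ for the MAP value.

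For an integer $t\ge0$, let $\mathcal M_t\subseteq\localpoly$ consist of those $\mu$ that extend to a family of distributions $\nu_S$, one for every set $S$ of at most $r+t$ variables, consistent under marginalization. This is the Sherali-Adams relaxation after $t$ rounds. Define
\[
V_t=\max_{\mu\in\mathcal M_t}\theta^\top\mu,\qquad \rank(\theta)=\min\{t\ge0: V_t=I^*\}.
\]

Given a ground truth $y$, let $e_i(\mu)=1-\mu_i(y_i)$. The Hamming loss extends to the polytope as $\Delta(\mu,y)=\sum_i e_i(\mu)$, and we write $\Delta(z,y)$ for $\Delta(\mu^z,y)$. The \emph{relaxed hinge loss} is
\begin{equation}
\label{eq:hinge}
H(\theta,y)=\max_{\mu\in\localpoly}\big[\theta^\top\mu-f(y)+\Delta(\mu,y)\big].
\end{equation}
Relaxed training \citep{Taskar03,Kulesza07} minimizes the average of $H(\theta_x(w),y)$ over examples $(x,y)$, where $\theta_x(w)$ is the score vector for input $x$ and weights $w$. Our loss is not normalized. If training uses $\Delta/n$, then $H(n\theta,y)$ is $n$ times the resulting hinge loss, and $n\theta$ has the same rank as $\theta$.

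\section{Analysis}
\label{sec:analysis}
The argument has three parts. Section~\ref{sec:rank} bounds the rank of a single instance by its loss. Section~\ref{sec:algorithm} turns the proof into an algorithm that does not see the ground truth. Section~\ref{sec:test} passes from training to test data. We then treat label noise and global constraints.

\subsection{Tightness from the Training Loss}
\label{sec:rank}
Fix an instance and write $H=H(\theta,y)$. By definition, every $\mu\in\localpoly$ satisfies
\begin{equation}
\label{eq:radius}
\Delta(\mu,y)\le H+f(y)-\theta^\top\mu .
\end{equation}
Replacing the left side by zero gives the gap bound of \citet{Meshi16}. We keep it. It says that all high-scoring points of the polytope are close to $y$, and this turns out to be enough.

\begin{theorem}
\label{thm:main}
For every factor graph, score vector $\theta$, output $y$ and integer $t\ge0$,
\begin{equation}
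\label{eq:main}
V_t\le\max\Big\{I^*,\ f(y)+H-\frac{t+1}{r}\Big\}.
\end{equation}
In particular, $\rank(\theta)\le\lfloor rH\rfloor$. For $t\ge\lfloor rH\rfloor$, every optimal solution over $\mathcal M_t$ is a convex combination of MAP outputs.
\end{theorem}

Since $f(y)\le I^*$, the bound on the gap starts below $H$ and falls by $1/r$ in each round until it reaches zero. The proof uses one geometric property of the local polytope: near an integral point it coincides with a cone. Cones of this kind are familiar from LP decoding \citep{FWK05}. What matters here is that nearness is measured one variable at a time.

\begin{lemma}[Stretching]
\label{lem:stretch}
Let $b$ be an output, $\mu\in\localpoly$, and $\varepsilon=\max_i(1-\mu_i(b_i))$. If $\lambda\ge0$ and $\lambda\varepsilon\le1/r$, then $\mu^b+\lambda(\mu-\mu^b)\in\localpoly$.
\end{lemma}
\begin{proof}
The equality constraints hold on the whole line. An entry with $z_c\ne b_c$ equals $\lambda\mu_c(z_c)\ge0$. By the union bound $1-\mu_c(b_c)\le r\varepsilon$, so the entry at $b_c$ is at least $1-\lambda r\varepsilon\ge0$.
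\end{proof}

We next set up a branching procedure. A partial assignment $\rho$ fixes some variables and leaves the others free. Let $b(\rho)$ be the output that agrees with $\rho$ on the fixed variables and with $y$ on the free ones. For a threshold $\tau$, define
\[
\near_\tau(\rho)=\{\mu\in\localpoly:\ \theta^\top\mu\ge\tau,\ \ \mu_i(\rho_i)=1\text{ for all fixed }i\}.
\]
Call $\rho$ \emph{closed} if $\near_\tau(\rho)\subseteq\{\mu^{b(\rho)}\}$. For a parameter $s>r$, we measure progress by
\begin{equation}
\label{eq:potential}
\Psi_\tau(\rho)=\max_{\mu\in\near_\tau(\rho)}\ \sum_{j\text{ free}}\min\{1,\ s\,e_j(\mu)\},
\end{equation}
with value $-\infty$ on an empty set. Integral singleton marginals determine all other marginals, so $\rho$ is closed exactly when $\Psi_\tau(\rho)\le0$.

The next lemma is the main step. It finds a variable for which \emph{every} label, including the correct one, lowers the potential by a full unit.

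\begin{lemma}[Branching]
\label{lem:branch}
Suppose that $\rho$ is not closed and $f(b(\rho))\le\tau$. Let $\mu^*$ attain the maximum in Eq.~\eqref{eq:potential}, and let $i$ be a free variable with the largest $e_i(\mu^*)$. Then $\Psi_\tau(\rho)\ge1$, and every extension $\rho'$ of $\rho$ to the variable $i$ satisfies $\Psi_\tau(\rho')\le\Psi_\tau(\rho)-1$.
\end{lemma}
\begin{proof}
Write $b=b(\rho)$, $\Psi=\Psi_\tau(\rho)$ and $\varepsilon=e_i(\mu^*)>0$. We first reduce to the case $\varepsilon\ge1/r$. Otherwise, let $\lambda=1/(r\varepsilon)>1$ and consider $\mu^b+\lambda(\mu^*-\mu^b)$. This point lies in $\localpoly$ by Lemma~\ref{lem:stretch}, and it agrees with $\rho$. Its score is at least $\theta^\top\mu^*$, because $\theta^\top\mu^*\ge\tau\ge f(b)$. For every free $j$, the value $e_j$ has been multiplied by $\lambda$. The new point is therefore also a maximizer, and we use it in place of $\mu^*$.

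Now $s\,e_i(\mu^*)>1$, so $\Psi\ge1$. Let $\psi(\mu)$ be the sum in Eq.~\eqref{eq:potential} without the term for $i$. This function is concave, and $\psi(\mu^*)=\Psi-1$. Take any $\mu\in\near_\tau(\rho)$. For small $\eta>0$, the point $\mu_\eta=(1-\eta)\mu^*+\eta\mu$ lies in $\near_\tau(\rho)$ and still has $s\,e_i(\mu_\eta)\ge1$. Hence
\[
\Psi-1\ \ge\ \psi(\mu_\eta)\ \ge\ (1-\eta)(\Psi-1)+\eta\,\psi(\mu),
\]
which gives $\psi(\mu)\le\Psi-1$. Finally, $\Psi_\tau(\rho')$ is the maximum of $\psi$ over a subset of $\near_\tau(\rho)$.
\end{proof}

A \emph{branching tree} has the empty assignment at its root. Each internal node selects a free variable and has one child for each of its labels.

\begin{lemma}
\label{lem:tree}
Let $\tau\ge I^*$ and $R\ge0$, and suppose that $\Delta(\mu,y)\le R$ for all $\mu\in\near_\tau(\emptyset)$. Then there is a branching tree of depth at most $\lfloor rR\rfloor$ whose leaves are all closed. Moreover, for $t\ge\lfloor rR\rfloor$, every $\mu\in\mathcal M_t$ is a convex combination of integral points and points of $\localpoly$ with score less than $\tau$. In particular, $V_t\le\tau$.
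\end{lemma}
\begin{proof}
Choose $s>r$ with $\lfloor sR\rfloor=\lfloor rR\rfloor$. Since $\tau\ge I^*$, Lemma~\ref{lem:branch} applies at every node that is not closed, and we branch as it prescribes. The root has potential at most $sR$. An internal node at depth $D$ thus satisfies $1\le\Psi_\tau(\rho)\le sR-D$, which proves the depth bound.

Let $\mu\in\mathcal M_t$ have extension $\{\nu_S\}$. For a node $\rho$ with fixed set $F$, let $m^\rho_c(z_c)$ be the probability under $\nu_{F\cup c}$ of agreeing with both $\rho$ and $z_c$. This is defined because $|F\cup c|\le t+r$. At the root, $m^\rho=\mu$. By consistency, the vector at an internal node is the sum of the vectors at its children. So $\mu$ is the sum of $m^\rho$ over the leaves. Again by consistency, $m^\rho$ is either zero or $\nu_F(\rho)$ times a point of $\localpoly$ that agrees with $\rho$. At a closed leaf, this point equals $\mu^{b(\rho)}$ or has score less than $\tau$.
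\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau$ be any number larger than the right side of Eq.~\eqref{eq:main}. By Eq.~\eqref{eq:radius}, Lemma~\ref{lem:tree} applies with $R=\max\{0,H+f(y)-\tau\}<(t+1)/r$. Then $\lfloor rR\rfloor\le t$, so $V_t\le\tau$. This proves Eq.~\eqref{eq:main}.

For $t\ge\lfloor rH\rfloor$, apply the lemma with $\tau=I^*$ and $R=H$. An optimal solution has score at least $I^*$. Every point with positive weight in its decomposition must therefore be integral, with score $I^*$.
\end{proof}

The following example shows that the factor $r$ cannot be improved. Take $n>r$ binary variables, $y=0$ and $\varepsilon=1/(2n)$. Let $\theta_i(z_i)=\varepsilon z_i$, and give every set $c$ of $r$ variables the score $-2(|z_c|-1)_+$, where $|z_c|$ counts ones. Each variable lies in $N=\binom{n-1}{r-1}$ such sets, so every $\mu\in\localpoly$ satisfies
\[
\sum_i\mu_i(1)=\frac1N\sum_{|c|=r}\expect_{\mu_c}|z_c|\le\frac nr+\sum_{|c|=r}\expect_{\mu_c}(|z_c|-1)_+ .
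\]
It follows that $H\le(1+\varepsilon)n/r$ and $\lfloor rH\rfloor\le n$. The MAP value is $\varepsilon$. For $r\le k<n$ and $|S|\le k$, let $\nu_S$ put mass $1/k$ on each unit vector and the rest on zero. These distributions are consistent and have score $\varepsilon n/k>\varepsilon$. Thus $\rank(\theta)=n-r\ge\lfloor rH\rfloor-r$.

The proof also identifies a task loss suited to tightness. Replace $\Delta$ in Eq.~\eqref{eq:hinge} by $\sum_i\min\{1,r\,e_i(\mu)\}$, and call the resulting hinge loss $\tilde H$. The new task loss equals the Hamming loss on integral points and charges more for fractional ones. It is concave, so $\tilde H$ is still computed by an LP. At $\tau=I^*$ the root potential is at most $(s/r)\tilde H$, and the same argument gives $\rank(\theta)\le\lfloor\tilde H\rfloor$.

\subsection{Exact Inference without the Ground Truth}
\label{sec:algorithm}
The full relaxation in Theorem~\ref{thm:main} has $(nK)^{O(r(H+1))}$ variables. Branching directly removes $n$ from the base of the exponent. At prediction time we know none of $y$, $H$ and $I^*$, but they are not needed.

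\begin{theorem}
\label{thm:algorithm}
There is a deterministic algorithm that, given only $\theta$, finds a MAP output and certifies its optimality by solving $(rK)^{O(H+1)}$ linear programs, where $H=\min_yH(\theta,y)$. Each program has size linear in that of the basic relaxation.
\end{theorem}
\begin{proof}
Solve the basic relaxation, obtaining the value $V$ and a solution $\bar\mu$. Let $\hat y_i$ be a most likely label under $\bar\mu_i$. We use $\hat y$ in place of $y$ in the definitions of $e_i$, $b(\rho)$ and $\Psi$, and set $s=r+1$.

For $j=1,2,\ldots$, set $\tau=V-j$ and run a depth-first search from the empty assignment. At a node $\rho$, do the following.
\begin{enumerate}
\item If $f(b(\rho))\ge\tau$, record $b(\rho)$ and set $\tau=f(b(\rho))$.
\item Solve the LP in Eq.~\eqref{eq:potential}. If $\rho$ is not closed, branch as in Lemma~\ref{lem:branch}.
\end{enumerate}
Stop after the first search that records an output, and return its last record.

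If $V-j>I^*$, nothing is recorded. Otherwise $\tau\le I^*$ throughout the search. A MAP output $z^*$ then agrees with some leaf $\rho$, and $\mu^{z^*}\in\near_\tau(\rho)$ when that leaf is visited. As the leaf is closed, $z^*=b(\rho)$, so $z^*$ is recorded. Any later record is also optimal. This proves correctness.

For the running time, let $y$ attain $H$ and put $g=V-f(y)\in[0,H]$. Every search has $j\le g+1$. By Eq.~\eqref{eq:radius}, $\Delta(\bar\mu,y)\le H-g$. If $\hat y_i\ne y_i$ then $\bar\mu_i(y_i)\le1/2$, so $\Delta(\hat y,y)\le2(H-g)$. Hence every $\mu\in\localpoly$ with score at least $V-j$ satisfies
\[
\Delta(\mu,\hat y)\le\Delta(\mu,y)+\Delta(\hat y,y)\le3(H-g)+j\le3H+1=:R .
\]
Step 1 ensures the hypothesis of Lemma~\ref{lem:branch}, and raising $\tau$ cannot increase the potential. Internal nodes therefore have depth $D\le sR-1$. At an internal node $\near_\tau(\rho)$ is nonempty, so $\rho$ differs from $\hat y$ in at most $R$ places. A node is determined by the steps at which its path departs from $\hat y$ and the labels chosen there. The number of internal nodes at depth $D$ is thus at most
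\[
\sum_{u\le R}\binom Du K^u\le(sK)^R(1+1/s)^D\le(esK)^R .
\]
There are at most $H+1$ searches, each with at most $1+KsR(esK)^R$ nodes.
\end{proof}

For fixed $r$ and $K$, exact inference is therefore polynomial whenever the loss is $O(\log n)$. Under the exponential time hypothesis \citep{IP01}, no algorithm runs in time $2^{o(H)}\mathrm{poly}(n)$. Indeed, a 3-CNF formula with $m$ clauses, scored $-1/m$ per violated clause, has $H\le n+1$.

\subsection{Generalization of the Rank}
\label{sec:test}
The rank is a discontinuous function of the weights, but its upper bound is convex. We can thus bound it on test data using only the training objective, without observing any tight training instance.

Suppose that $\theta_x(w)$ is linear in $w$ and that $w\mapsto H(\theta_x(w),y)$ is $G$-Lipschitz. For example, $G=2N\hat R$ suffices when there are at most $N$ factors with feature vectors of norm at most $\hat R$. Given $M$ independent examples, let $\hat w$ minimize their average relaxed hinge loss plus $\lambda\|w\|_2^2$, and let $\hat H$ be that average at $\hat w$.

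\begin{corollary}
\label{cor:test}
For any data distribution, put $\bar H=\expect[\hat H]+2G^2/(\lambda M)$. Over the training sample and a fresh input $X$,
\[
\expect\big[\rank(\theta_X(\hat w))\big]\le r\bar H,\qquad \Pr[V_t>I^*]\le\frac{r\bar H}{t+1}.
\]
With probability at least $1-\delta$, exact inference on $X$ takes $(rK)^{O(\bar H/\delta+1)}$ linear programs.
\end{corollary}
\begin{proof}
For a convex $G$-Lipschitz loss, the expected test loss of the regularized minimizer exceeds its expected training loss by at most $2G^2/(\lambda M)$ \citep[Corollary 13.6]{SSBD14}. Apply Theorems~\ref{thm:main} and~\ref{thm:algorithm} and Markov's inequality.
\end{proof}

\subsection{Label Noise and Global Constraints}
\label{sec:extensions}
We give two extensions, with proofs in Appendix~\ref{app:extensions}. First, label noise at a constant rate makes $H$ proportional to $n$. For independent noise, this unavoidable part of the loss can be subtracted.

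\begin{proposition}
\label{prop:noise}
Suppose that, for a given input, the labels $Y_i$ are independent with $\Pr[Y_i\ne y^*_i]=p_i\le p<1/2$. Then $\min_\theta\expect H(\theta,Y)=2\sum_ip_i$, and every $\theta$ satisfies
\[
\rank(\theta)\le\frac{r(1-p)^r}{(1-2p)^{r+1}}\Big(\expect H(\theta,Y)-2\sum_ip_i\Big).
\]
\end{proposition}

Second, matching and parsing impose constraints on all variables at once. For permutations we add $\sum_i\mu_i(a)=1$ for every label $a\in[n]$. For dependency trees, $z_i\in\{0,\ldots,n\}\setminus\{i\}$ is the head of word $i$, and we add
\begin{equation}
\label{eq:tree}
\sum_{i\in S}\sum_{a\notin S}\mu_i(a)\ge1\qquad\text{for all nonempty }S\subseteq[n].
\end{equation}
In both cases $y$ is feasible, and $H$ and $I^*$ are defined subject to the added constraints.

\begin{proposition}
\label{prop:constraints}
There is a branching tree in which the LP value at every leaf is at most $I^*$. Its depth is at most $rH$ for permutations, and at most $(r+h)H$ for dependency trees, where $h$ is the largest number of words on a path to the root in $y$.
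\end{proposition}

\section{Semidefinite and Exact Training}
\label{sec:other}
\citet{Meshi16} found that exact training can produce loose relaxations. We now ask how much tightness a small loss guarantees when training uses a relaxation stronger than the local polytope. Proofs for this section are in Appendix~\ref{app:other}.

Let outputs be binary. Write $\Sigma_D$ for the functions on $\{0,1\}^n$ that are sums of squares of polynomials of degree at most $D$. Level $D$ of the Lasserre hierarchy is \emph{tight} if $I^*-f\in\Sigma_D$. Training at level $d$ uses the loss
\[
H_d=\inf\big\{v:\ v-[f-f(y)+\Delta(\cdot,y)]\in\Sigma_d\big\},
\]
and $d=1$ is the usual semidefinite relaxation of a pairwise model. Exact training uses $H_{\rm ex}=\max_z[f(z)-f(y)+\Delta(z,y)]$. A small semidefinite loss still forces tightness, at a level that grows with $n$.

\begin{theorem}
\label{thm:sdp}
Let $C=2+2^r\|\theta\|_1$. The Lasserre hierarchy is tight at level
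\[
d+O\big(\sqrt{n(H_d+1)}+\sqrt n\log C\big),
\]
where the implied constant is absolute.
\end{theorem}

The dependence on $n$ is real. The hard functions below are known, and our observation is that they have small loss.

\begin{proposition}
\label{prop:lower}
Let $n\ge4$.
\begin{enumerate}
\item[(a)] For every integer $1\le k\le n/2$, some pairwise model with $H_1\le2k+1$ and $\|\theta\|_1=O(n^2)$ needs Lasserre level $\Omega(\sqrt{nk})$. For $k=1$, its Sherali-Adams rank is $n-2$.
\item[(b)] MAP inference in pairwise models is W[1]-hard when parameterized by $H_2$.
\item[(c)] For odd $n$, some pairwise model with $H_{\rm ex}=0$ needs Lasserre level greater than $(n-1)/2$. For $r=3$, no polynomial-time algorithm solves all instances with $H_{\rm ex}=0$ given only $\theta$, unless $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{proposition}

For binary pairwise models with polynomially bounded scores, the worst case at loss at most $H$ is therefore as follows.
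\begin{center}
\begin{tabular}{l|l|l}
Training & Hierarchy & Level needed for tightness\\
\hline
LP & Sherali-Adams & $2H+O(1)$, for $H\le n/2$\\
Semidefinite & Lasserre & $\Theta(\sqrt{nH})$, for $\log^2n\le H\le n$\\
Exact & Lasserre & $\Theta(n)$, already at $H=0$
\end{tabular}
\end{center}
A stronger relaxation has a smaller loss on the same scores, so the table compares what each loss value certifies. It does not say that stronger training must give harder instances on a particular dataset.

\section{Conclusion}
We have shown that the relaxed hinge loss controls the cost of exact inference. It bounds the Sherali-Adams rank with the optimal coefficient, and it bounds the exponent in the running time of a branching algorithm. This gives a form of the explanation of \citet{Meshi16} that holds for every model and every data distribution, including those on which the predictor makes mistakes.

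Several questions remain. Our bound is uninformative once $H$ reaches $n/r$, and it does not explain why the basic relaxation alone is so often tight when the loss is moderate. The example in Section~\ref{sec:rank} shows that such an explanation must use more than the value of the loss. It would also be useful to know whether existing cluster-pursuit methods match the guarantee of Theorem~\ref{thm:algorithm}. Finally, we have not determined the optimal dependence on $C$ in Theorem~\ref{thm:sdp}.

\section*{Appendix}
\appendix

\section{Label Noise and Global Constraints}
\label{app:extensions}

\subsection{Proof of Proposition~\ref{prop:noise}}
We construct a second labeling $Y'$, independently for each variable. If $Y_i\ne y_i^*$, set $Y'_i=y^*_i$. If $Y_i=y_i^*$, choose each $a\ne y_i^*$ with probability $\Pr[Y_i=a]/(1-p_i)$, and choose $y_i^*$ otherwise. Then $Y'$ has the same law as $Y$, and $\expect\Delta(Y',Y)=2\sum_ip_i$.

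Let $\nu^Y=\expect[\mu^{Y'}\mid Y]$ and $\alpha=((1-2p)/(1-p))^r$. Every factor has $\nu_c^Y(y_c^*)\ge\alpha$. Hence $\nu^Y+\alpha(\mu-\mu^{y^*})\in\localpoly$ for every $\mu\in\localpoly$. Substitute this point into Eq.~\eqref{eq:hinge} and take expectations. Since $\expect\nu^Y=\expect\mu^Y$ and $\Delta$ is affine in its first argument,
\[
\expect H(\theta,Y)\ge2\sum_ip_i+\alpha\big[\theta^\top\mu-f(y^*)+\expect\Delta(\mu,Y)-\expect\Delta(y^*,Y)\big].
\]
Variable $i$ contributes to the difference of the last two terms the amount
\[
(1-p_i)(1-\mu_i(y_i^*))-\sum_{a\ne y_i^*}\Pr[Y_i=a]\,\mu_i(a)\ \ge\ (1-2p)(1-\mu_i(y_i^*)).
\]
Taking $\mu=\mu^{y^*}$ shows that $\expect H\ge2\sum_ip_i$. Equality holds for $f(z)=-\Delta(z,y^*)$, whose loss is $2\Delta(Y,y^*)$. For general $\theta$, every $\mu$ with $\theta^\top\mu\ge I^*$ satisfies
\[
\alpha(1-2p)\,\Delta(\mu,y^*)\le\expect H(\theta,Y)-2\sum_ip_i .
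\]
Apply Lemma~\ref{lem:tree} with $\tau=I^*$ and with $y^*$ in place of $y$. \qed

\subsection{Proof of Proposition~\ref{prop:constraints}}
Include the added constraints in $\near_\tau(\rho)$. Take $\tau=I^*$ and $s>r$ with $\lfloor sH\rfloor=\lfloor rH\rfloor$. A closed node has LP value at most $I^*$. Apart from the stretching step, the proof of Lemma~\ref{lem:branch} uses only convexity. That step occurs when $\varepsilon<1/r\le1/2$, and it needs both $b=b(\rho)$ and the stretched point to be feasible.

\paragraph{Permutations.} If $\varepsilon<1/2$, then $\mu_i^*(b_i)>1/2$ for every $i$. No two variables can then share a label in $b$, so $b$ is a permutation. The added constraints are equalities and hold on the whole line through $\mu^b$ and $\mu^*$. The depth bound of Lemma~\ref{lem:tree} follows as before.

\paragraph{Dependency trees.} Let $\rho$ be a node that is not closed. Suppose first that $b$ is a tree, and consider a constraint in Eq.~\eqref{eq:tree}. If it is tight at $\mu^b$, it remains valid along the ray through $\mu^*$. Otherwise, at least two words of $S$ have their heads in $b$ outside $S$. After stretching, each keeps mass at least $1-1/r\ge1/2$ on that head, so the constraint again holds. Lemma~\ref{lem:branch} thus applies, and we branch accordingly.

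If $b$ is not a tree, it contains a directed cycle. Some word $j$ on the cycle is free, since otherwise Eq.~\eqref{eq:tree} would make $\near_\tau(\rho)$ empty. We branch on $j$, which does not increase the potential. As $y$ is acyclic, the cycle also contains a word fixed to an incorrect head. Let $i$ be the nearest such word preceding $j$ on the cycle. Then $j$ lies on the path in $y$ from $\rho_i$ to the root.

Along a path of the branching tree there are at most $\lfloor sH\rfloor$ steps of the first kind. At the last internal node $\near_\tau(\rho)$ is nonempty, so at most $H$ words are fixed to incorrect heads. Each accounts for at most $h$ possible words $j$, and no word is selected twice. There are thus at most $hH$ steps of the second kind. \qed

\section{Semidefinite and Exact Training}
\label{app:other}
Write $|z|=\sum_iz_i$ and $z_S=\prod_{i\in S}z_i$. Products of members of $\Sigma_a$ and $\Sigma_b$ lie in $\Sigma_{a+b}$, and a polynomial with values in $\{0,1\}$ is its own square. We need two facts about univariate polynomials.

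\begin{lemma}
\label{lem:cheb}
For $1\le u\le n$ there is a polynomial $W_u$ of degree at most $2\sqrt{n/u}$ with $W_u(0)=1$ and $|W_u(x)|\le1/(1+x/u)$ on $[0,n]$.
\end{lemma}
\begin{proof}
Let $D=\lceil2\sqrt{n/u}\rceil\ge2$. Let $\ell$ be the affine function with $\ell(-u)=\cos(\pi/2D)$ and $\ell(0)=\cos(\pi/D)\ge0$. It is decreasing, with slope at most $3\pi^2/(8D^2u)<1/n$ in absolute value. So it maps $[0,n]$ into $[-1,1]$. With $T_D$ the Chebyshev polynomial, $-T_D(\ell(x))$ vanishes at $-u$, equals $1$ at $0$, and is at most $1$ in absolute value on $[0,n]$. Divide it by $1+x/u$.
\end{proof}

\begin{lemma}
\label{lem:symmetric}
Let $m+1<n$. If a polynomial $Q$ of degree at most $D$ vanishes at $0,\ldots,m$ and is nonnegative on $[m+1,n]$, then $Q(|z|)\in\Sigma_D$.
\end{lemma}
\begin{proof}
Write $Q(v)=\binom v{m+1}Q_0(v)$, where $Q_0\ge0$ on $[m+1,n]$. By the Markov--Luk\'acs theorem, $Q_0$ is a sum of terms of degree at most $\deg Q_0$, each a square times one of $1$, $v-m-1$, $n-v$ and $(v-m-1)(n-v)$. Now use the identities $\binom{|z|}j=\sum_{|S|=j}z_S$, $(v-m-1)\binom v{m+1}=(m+2)\binom v{m+2}$ and $n-|z|=\sum_i(1-z_i)$.
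\end{proof}

\subsection{Proof of Theorem~\ref{thm:sdp}}
Flip variables so that $y=0$. Let $g=I^*-f\ge0$ and $m=\lfloor H_d\rfloor+1$. Since $I^*\ge f(0)$, the definition of $H_d$ gives
\begin{equation}
\label{eq:sdp_margin}
g-|z|+m\in\Sigma_d .
\end{equation}
Every nonnegative function lies in $\Sigma_n$, so we may assume $m+1<n$. We will use Eq.~\eqref{eq:sdp_margin} on outputs with more than $m$ ones, and interpolation on the rest.

\paragraph{Interpolating polynomials.} Let $k=2+\lceil\log_4C\rceil$. For $j=0,\ldots,m$, and with $x=v-j$, define
\[
p_j(v)=W_1(x)^k\prod_{u=1}^jW_u(x)\prod_{u=1}^{m-j}\Big[\Big(1-\frac xu\Big)W_u(x)\Big],\qquad P_j(v)=\binom vj p_j(v)^2 .
\]
Both have degree $O(\sqrt{nm}+k\sqrt n)$. At the integers $0,\ldots,m$, the polynomial $P_j$ is the indicator of $j$. For $v\in[j,n]$ we have $\binom vj=\prod_{u=1}^j(1+x/u)\ge1$, so Lemma~\ref{lem:cheb} gives $0\le P_j(v)\le(1+x)^{-2k}$. Put
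\begin{gather*}
A(v)=1-\sum_{j=0}^mP_j(v),\qquad B(v)=\sum_{j=0}^m(v-j)P_j(v),\\
E(v)=(v-m)A(v)-C\,B(v).
\end{gather*}
All three vanish at $0,\ldots,m$. On $[m+1,n]$,
\[
1-A(v)\le B(v)\le\sum_{l\ge2}l^{1-2k}\le2^{3-2k}\le\frac1{2C}.
\]
Hence $A\ge1/2$ and $E\ge0$ on this interval. By Lemma~\ref{lem:symmetric}, $A(|z|)$ and $E(|z|)$ lie in $\Sigma_D$ for some $D=O(\sqrt{nm}+k\sqrt n)$.

\paragraph{Local certificates.} Expand $g=\sum_Tg_Tz_T$, so that $|T|\le r$ and $\sum_{T\ne\emptyset}|g_T|\le C$. For $|S|\le m$, let $\mathbf 1_S$ be the indicator vector of $S$ and define
\[
G_S=z_S\Big(g+C\sum_{i\notin S}z_i\Big)=z_S\Big(g(\mathbf 1_S)+\sum_{T\not\subseteq S}g_Tz_{T\setminus S}+C\sum_{i\notin S}z_i\Big).
\]
For each $T\not\subseteq S$ with $g_T<0$, choose $i\in T\setminus S$ and take $|g_T|z_i$ from the last sum. The two terms combine to $|g_T|(z_i-z_{T\setminus S})$, and $z_i-z_{T\setminus S}$ has values in $\{0,1\}$. All remaining coefficients are nonnegative, including $g(\mathbf 1_S)$. Thus $G_S\in\Sigma_{m+r}$.

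\paragraph{Combining the pieces.} Since $\sum_{|S|=j}z_S=\binom{|z|}j$ and $z_S\sum_{i\notin S}z_i=z_S(|z|-|S|)$,
\[
g=A(|z|)\,(g-|z|+m)+\sum_{|S|\le m}p_{|S|}(|z|)^2\,G_S+E(|z|).
\]
Every term is a sum of squares of polynomials of degree at most $d+r+O(\sqrt{nm}+k\sqrt n)$. As $r\le\log_2C$, the theorem follows. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}
(a) Take $y=0$ and $f(z)=|z|-|z|^2/(2k+1)$. Then
\[
2k+1-f-|z|=\frac{(|z|-2k-1)^2}{2k+1},\qquad I^*-f=\frac{(|z|-k)(|z|-k-1)}{2k+1}.
\]
The first identity gives $H_1\le2k+1$. \citet[Theorem 2.5]{Lee16} show that, for $1\le k\le n-2$, the function $(|z|-k)(|z|-k-1)$ lies in $\Sigma_D$ only if $D=\Omega(\sqrt{k(n-k)})$. For $k=1$ we have $f=\frac23(\sum_iz_i-\sum_{i<j}z_iz_j)$ and $I^*=\frac23$. On sets of at most $n-1$ variables, put mass $1/(n-1)$ on each unit vector and the rest on zero. The score is $\frac23\cdot\frac n{n-1}>I^*$, so the rank is $n-2$.

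(b) Given a graph and an integer $k\ge1$, let $J(z)$ be the sum of $z_iz_j$ over non-adjacent pairs. Take $y=0$ and $f(z)=k-(|z|-k)^2/k-J(z)$. Then $I^*=k$ exactly when the graph has a $k$-clique, which is W[1]-hard to decide \citep{DF95}. Also $f(0)=0$ and
\[
9k/4-f-|z|=(|z|-3k/2)^2/k+J(z)\in\Sigma_2,
\]
so $H_2\le9k/4$.

(c) Let $n=2k+1$, choose $y$ with $|y|=k$, and put
\[
f(z)=-\Delta(z,y)-5n(|z|-k)(|z|-k-1).
\]
Then $H_{\rm ex}=0$ and $I^*=0$. There is a linear functional $\Lambda$ that is nonnegative on $\Sigma_k$ and satisfies $\Lambda(1)=1$ and $\Lambda((|z|-n/2)^2)=0$ \citep{Grigoriev01,Laurent03}. Since $n-\Delta(\cdot,y)\in\Sigma_1$, it gives $\Lambda(f)\ge-n+5n/4>0$. Hence $I^*-f\notin\Sigma_k$.

Finally, take a 3-CNF formula with a unique satisfying assignment $y$, and give each violated clause the score $-n$. Again $H_{\rm ex}=0$, and MAP inference finds $y$. Doing so in polynomial time would imply $\mathrm{NP}=\mathrm{RP}$ \citep{VV86}. \qed

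\begin{thebibliography}{99}
\small
\bibitem[Downey and Fellows(1995)]{DF95}
R.~Downey and M.~Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. \emph{Theoretical Computer Science}, 1995.

\bibitem[Feldman et~al.(2005)]{FWK05}
J.~Feldman, M.~Wainwright, and D.~Karger. Using linear programming to decode binary linear codes. \emph{IEEE Transactions on Information Theory}, 2005.

\bibitem[Finley and Joachims(2008)]{Finley08}
T.~Finley and T.~Joachims. Training structural SVMs when exact inference is intractable. In \emph{ICML}, 2008.

\bibitem[Ghosh and Tulsiani(2017)]{GT17}
M.~Ghosh and M.~Tulsiani. From weak to strong LP gaps for all CSPs. In \emph{CCC}, 2017.

\bibitem[Grigoriev(2001)]{Grigoriev01}
D.~Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. \emph{Computational Complexity}, 2001.

\bibitem[Hammer et~al.(1984)]{HHS84}
P.~Hammer, P.~Hansen, and B.~Simeone. Roof duality, complementation and persistency in quadratic 0--1 optimization. \emph{Mathematical Programming}, 1984.

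\bibitem[Impagliazzo and Paturi(2001)]{IP01}
R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 2001.

\bibitem[Iwata et~al.(2016)]{IWY16}
Y.~Iwata, M.~Wahlstr\"om, and Y.~Yoshida. Half-integrality, LP-branching, and FPT algorithms. \emph{SIAM Journal on Computing}, 2016.

\bibitem[Karlin et~al.(2011)]{KMN11}
A.~Karlin, C.~Mathieu, and C.~T. Nguyen. Integrality gaps of linear and semi-definite programming relaxations for knapsack. In \emph{IPCO}, 2011.

\bibitem[Koo et~al.(2010)]{Koo10}
T.~Koo, A.~Rush, M.~Collins, T.~Jaakkola, and D.~Sontag. Dual decomposition for parsing with non-projective head automata. In \emph{EMNLP}, 2010.

\bibitem[Kulesza and Pereira(2007)]{Kulesza07}
A.~Kulesza and F.~Pereira. Structured learning with approximate inference. In \emph{NIPS}, 2007.

\bibitem[Kurpisz et~al.(2021)]{KPW21}
A.~Kurpisz, A.~Potechin, and E.~Wirth. SoS certification for symmetric quadratic functions and its connection to constrained Boolean hypercube optimization. arXiv:2107.04100, 2021.

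\bibitem[Lang et~al.(2018)]{Lang18}
H.~Lang, D.~Sontag, and A.~Vijayaraghavan. Optimality of approximate inference algorithms on stable instances. In \emph{AISTATS}, 2018.

\bibitem[Laurent(2003)]{Laurent03}
M.~Laurent. Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. \emph{Mathematics of Operations Research}, 2003.

\bibitem[Lee et~al.(2016)]{Lee16}
T.~Lee, A.~Prakash, R.~de~Wolf, and H.~Yuen. On the sum-of-squares degree of symmetric quadratic functions. arXiv:1601.02311, 2016.

\bibitem[Martins et~al.(2009)]{Martins09}
A.~Martins, N.~Smith, and E.~Xing. Polyhedral outer approximations with application to natural language parsing. In \emph{ICML}, 2009.

\bibitem[Meshi et~al.(2016)]{Meshi16}
O.~Meshi, M.~Mahdavi, A.~Weller, and D.~Sontag. Train and test tightness of LP relaxations in structured prediction. In \emph{ICML}, 2016. arXiv:1511.01419.

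\bibitem[Meshi et~al.(2019)]{Meshi19}
O.~Meshi, B.~London, A.~Weller, and D.~Sontag. Train and test tightness of LP relaxations in structured prediction. \emph{Journal of Machine Learning Research}, 20(13):1--34, 2019.

\bibitem[Pr\r{u}\v{s}a and Werner(2015)]{PW15}
D.~Pr\r{u}\v{s}a and T.~Werner. Universality of the local marginal polytope. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 2015.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{SSBD14}
S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.

\bibitem[Sherali and Adams(1990)]{SA90}
H.~Sherali and W.~Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM Journal on Discrete Mathematics}, 1990.

\bibitem[Sontag et~al.(2008)]{Sontag08}
D.~Sontag, T.~Meltzer, A.~Globerson, T.~Jaakkola, and Y.~Weiss. Tightening LP relaxations for MAP using message passing. In \emph{UAI}, 2008.

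\bibitem[Taskar et~al.(2003)]{Taskar03}
B.~Taskar, C.~Guestrin, and D.~Koller. Max-margin Markov networks. In \emph{NIPS}, 2003.

\bibitem[Thapper and \v{Z}ivn\'y(2017)]{TZ17}
J.~Thapper and S.~\v{Z}ivn\'y. The power of Sherali-Adams relaxations for general-valued CSPs. \emph{SIAM Journal on Computing}, 2017.

\bibitem[Valiant and Vazirani(1986)]{VV86}
L.~Valiant and V.~Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 1986.

\bibitem[Wainwright and Jordan(2004)]{WJ04}
M.~Wainwright and M.~Jordan. Treewidth-based conditions for exactness of the Sherali-Adams and Lasserre relaxations. Technical report, UC Berkeley, 2004.

\bibitem[Weller et~al.(2016)]{Weller16}
A.~Weller, M.~Rowland, and D.~Sontag. Tightness of LP relaxations for almost balanced models. In \emph{AISTATS}, 2016.
\end{thebibliography}

\end{document}
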